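\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SE}{\mathrm{SE}(3)}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Ad}{\mathbf{Ad}}
\newcommand{\ad}{\mathbf{ad}}
\newcommand{\tr}{\mathbf{tr}}
\newcommand{\der}{\mathbf{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\omm}{\omega_{\mathrm{mm}}}

\begin{document}

\title{Critical Width of Neural Network Tracking Controllers for Euler--Poincar\'e Systems\\ on Matrix Lie Groups}
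\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many neurons a controller with one hidden layer and an affine bypass needs to track with arbitrary accuracy at bounded gain. The plant is an Euler--Poincar\'e system on a matrix Lie group with constant inertia, constant actuator faults, and affine external forces. The answer is the symmetric border rank $r$ of the gyroscopic term. With fewer neurons, for any continuous activations and any causal error-driven learning rule, some bounded reference forces a root-mean-square error of order $1/L$, where $L$ bounds the feedback and adaptation gains together. With $r$ hyperbolic tangent neurons, this error can be made arbitrarily small at fixed $L$. We prove that $r=9$ for every rigid body on $\SE$, where one hidden layer serves all masses, inertia tensors, and faults. For asymmetric bodies, $r=4$ on $\SO(3)$ and $r=N^{\omm+o(1)}$ on $\SO(N)$, with $\omm$ the exponent of matrix multiplication. In contrast, approximating the ideal control law of Chhabra and Abdollahi to arbitrary accuracy takes at least $70$ neurons for an asymmetric body on $\SE$ in its principal frame, and exponentially many on $\SL(N)$.
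\end{abstract}

\begin{IEEEkeywords}
Neural Network Control, Matrix Lie Group, Lower Bounds, Border Rank, Formation Control
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{} Neural Network (NN) in a tracking loop is meant to provide accuracy that would otherwise require high gain. Stability proofs for such loops assume that some ideal network approximates the required control action, and their error bounds depend on the quality of this approximation. Universal approximation theorems guarantee a good network if enough neurons are available. They do not say how many are necessary, or what a learning rule can achieve with fewer.

Chhabra and Abdollahi \cite{CA} proposed an NN controller for unknown Euler--Poincar\'e systems on matrix Lie groups. Its single hidden layer receives the matrix entries of the configuration error and of the reference, together with velocities and the reference acceleration expressed in the Lie algebra. Both layers are trained online toward a feedback-linearizing law. Their main theorem asserts ultimate boundedness, with a bound that contains an unspecified approximation error, and their simulation on $\SE$ uses $50$ hidden neurons.

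This choice of inputs makes an exact analysis of the width possible. In the Lie algebra, the inertial nonlinearity is a quadratic map that does not depend on the configuration. We show that one algebraic invariant of this map decides whether the closed-loop error can be removed without raising the gain. We consider constant inertia and faults and affine external forces. These plants satisfy the equations of \cite{CA}, so our lower bounds also apply to any larger class that contains them. Our contributions are the following:
\begin{enumerate}
\item We prove that below a critical width $r$ the best worst-case error at gain $L$ has order $1/L$, which is the order attained with no neurons at all. The bound covers all continuous activations and all causal error-driven rules for training both layers.
\item We give a learning controller of width $r$ whose long-run root-mean-square error is arbitrarily small at a fixed gain.
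\item We evaluate $r$. On $\SE$, eight neurons are too few for every inertia matrix, and nine explicit neurons suffice for every rigid body. On $\SO(N)$, the growth exponent of $r$ for asymmetric bodies is that of matrix multiplication.
\item We show that the ideal law of \cite{CA} can need far more than $r$ neurons. For the vehicles simulated there, with parameters frozen at any instant, $50$ neurons cannot approximate it arbitrarily well.
\end{enumerate}
The counts refer to nonlinear neurons, with an affine bypass available for free. Without the bypass, the critical width for a rigid body on $\SE$ lies between $9$ and $15$.

Section \ref{sec:rel} discusses earlier work, and Section \ref{sec:pre} fixes the model and the problem. Section \ref{sec:main} treats general matrix Lie groups. Section \ref{sec:se3} treats vehicles and formations on $\SE$, and Section \ref{sec:con} lists the remaining questions.

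\section{Related Work}\label{sec:rel}
\subsection{NN-based Adaptive Control}
Lyapunov-based training of both layers of a robot controller was developed by Lewis \textit{et al.} \cite{Lewis}. On Lie groups, the geometric tracking framework of Bullo and Lewis \cite{BL} underlies \cite{CA}, and other neural designs appear in \cite{Duong,Lo}. Concerning architecture, Sontag \cite{Sontag} showed that one hidden layer can be insufficient for stabilization, and Fabiani and Goulart \cite{Fabiani} studied small rectifier networks that imitate predictive controllers. We know of no earlier result that gives the exact width needed for closed-loop tracking of a rigid body.

Our matching controller is built from standard parts: the filtered error of Slotine and Li \cite{SL}, the reference-based compensation of Sadegh and Horowitz \cite{SH}, and the $e$-modification of Narendra and Annaswamy \cite{NA}. Its purpose is to show that the lower bound is sharp.

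\subsection{Width of Shallow Networks}
Smooth neurons reproduce polynomials through their Taylor expansions \cite{Pinkus}. The closest lower bounds to ours are those of Lin \textit{et al.} \cite{Lin} and Rolnick and Tegmark \cite{RT}. They showed that a fixed number of neurons approximates a polynomial to any accuracy, and that a product of many inputs needs exponentially many. Widths sufficient for composing group elements are given in \cite{Marchetti}. The connection between polynomial networks and tensor decompositions is developed in \cite{Kileel}, and the fact that a neuron has a rank-one Hessian is exploited in \cite{Fornasier}.

All of these results concern a prescribed function. A tracking controller has more freedom, since it can use feedback and change its weights along the trajectory. Theorem \ref{thm:lower} shows that, at bounded gain, this freedom cannot replace a missing neuron.

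\subsection{Tensor Rank}
We use three tools from algebraic complexity. The first is the rank test of Strassen \cite{Strassen}, in the skew-symmetric form due to Ottaviani and studied in \cite{CEO}. The second is the partial derivative method \cite{NW}. The third is the characterization of $\omm$ by border rank \cite{BCS}. Symmetric tensors that govern $\omm$ were found by Chiantini \textit{et al.} \cite{CHILO}, and the gyroscopic term on $\SO(N)$ is a further example of this phenomenon.

\section{Preliminaries and Problem Statement}\label{sec:pre}
\subsection{Notation}
Let $G$ be a matrix Lie group of dimension $n$ that is closed in $\R^{N\times N}$, with identity $\1$ and Lie algebra $\mathfrak g$. We fix a linear isomorphism $\wedge\colon\R^n\to\mathfrak g$ with inverse $\vee$, and write $\Ad_g\xi=(g\xi^\wedge g^{-1})^\vee$ and $\ad_\xi\eta=[\xi^\wedge,\eta^\wedge]^\vee$. For a function $\psi$ on $G$, the row vector $\der^L_g\psi$ is defined by $(\der^L_g\psi)\xi=\frac{d}{dt}|_{t=0}\psi(g\exp(t\xi^\wedge))$.

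Norms are Euclidean or Frobenius, $B_\rho$ is the closed ball of radius $\rho$ about the origin, and $\be_i$ is a standard basis vector. The letter $C$ denotes a positive constant that may change between occurrences.

\subsection{Euler--Poincar\'e Control Systems}
As in \cite{CA}, the plant is
\begin{equation}\label{eq:plant}
\dot g=g\xi^\wedge,\quad
\dot\xi=\I^{-1}Q(\xi)+\I^{-1}\E u+\mu(g,\xi)+d(t),
\end{equation}
where $Q(\xi)=\ad_\xi^T\I\xi$ is the gyroscopic term. The inertia $\I$ is symmetric positive-definite, and the actuator efficiency $\E$ is diagonal with diagonal entries in $(0,1]$.

\begin{assumption}\label{as:plant}
The matrices $\I$ and $\E$ are constant, and $\mu$ is an affine function of the entries of $g$ and $\xi$. Unless stated otherwise, $d=0$.
\end{assumption}

This assumption is in force throughout. On $\SE$, it admits gravity, the gravitational torque of a displaced center of mass, and viscous friction.

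For a smooth reference $g_d$ with velocity $\xi_d=(g_d^{-1}\dot g_d)^\vee$, let
\[
\tilde g=g_d^{-1}g,\qquad \zeta=\Ad_{\tilde g^{-1}}\xi_d,\qquad \tilde\xi=\xi-\zeta .
\]
The NN input is $x=(\tilde g,\tilde\xi,g_d,\xi_d,\dot\xi_d)$, with matrices listed entry by entry. Its value at zero error is $x^\circ=(\1,0,g_d,\xi_d,\dot\xi_d)$. The errors satisfy $\dot{\tilde g}=\tilde g\tilde\xi^\wedge$ and $\dot{\tilde\xi}=\tau(x)+\I^{-1}\E u+d$, where
\begin{align}
\tau(x)={}&\I^{-1}Q(\tilde\xi+\zeta)+\mu(g_d\tilde g,\tilde\xi+\zeta)\nonumber\\
&+\ad_{\tilde\xi}\zeta-\Ad_{\tilde g^{-1}}\dot\xi_d.\label{eq:tau}
\end{align}
The law that the network of \cite{CA} is asked to approximate is
\begin{equation}\label{eq:ideal}
u_{\rm id}(x)=-\E^{-1}\I\big(\tau(x)+A\tilde\xi+k_p(\der^L_{\tilde g}\psi)^T\big),
\end{equation}
with constant gains $A,k_p$ and a smooth error function $\psi$. The input that keeps the error at zero is
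\begin{equation}\label{eq:ff}
u^\circ(g_d,\xi_d,\dot\xi_d)=\E^{-1}\big(\I\dot\xi_d-Q(\xi_d)-\I\mu(g_d,\xi_d)\big).
\end{equation}
We measure the tracking error by $e=\|g-g_d\|+\|\xi-\xi_d\|$.

\subsection{NN Controllers and Their Gain}
Let $\cN_m$ be the set of maps
\begin{equation}\label{eq:net}
f(x)=\ell(x)+\sum_{j=1}^m W_j\,\sigma_j(V_j^Tx),
\end{equation}
where $\ell$ is affine, $W_j$ and $V_j$ are arbitrary vectors, and each $\sigma_j\colon\R\to\R$ is continuous. Biases are absorbed in the $\sigma_j$. We use the same symbol for all input and output dimensions.

We divide time into windows $[3l,3l+3]$, $l=0,1,\dots$, and denote the $L^2$ norm on the $l$th window by $\|\cdot\|_l$.

\begin{definition}[Width, gain, and drift]\label{def:gain}
A controller of \emph{width} $m$ is a deterministic rule that selects $f_t\in\cN_m$ from the history of $x$ on $[0,t]$ and applies the locally square-integrable input $u(t)=f_t(x(t))$. It has \emph{gain} $L$ and \emph{drift} $\nu$ along a closed-loop solution if, in every window,
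\begin{equation}\label{eq:gain}
\|u-f_{3l}(x^\circ)\|_l\le L\|e\|_l+\nu .
\end{equation}
It is \emph{error-driven} if $\nu=0$.
\end{definition}

\begin{remark}
The signal $f_{3l}(x^\circ)$ is what the network would output with zero error and frozen weights. Thus $L$ accounts both for feedback and for weight updates proportional to the error. Updates that persist at zero error, such as the effort-reducing term in the hidden-layer rule of \cite{CA}, contribute to $\nu$. Any lower bound must limit the drift, because a rule that moves the bias freely could write $u^\circ$ into it.
\end{remark}

Fix a smooth $\beta\colon[0,3]\to[0,1]$ that vanishes near $0$ and $3$ and equals $1$ on $[1,2]$. For $\vartheta,\eta\in B_1$, a \emph{maneuver} is the reference
\begin{equation}\label{eq:man}
g_d(t)=\exp\big(\beta(t)\vartheta^\wedge\big)\exp\big(\beta(t)(t-1)\eta^\wedge\big),\quad 0\le t\le3.
\end{equation}
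It starts and ends at rest at $\1$, and it has constant velocity $\eta$ on $[1,2]$. Fix any compact set $\mathcal R\subset G\times\R^{2n}$ that contains the values of $(g_d,\xi_d,\dot\xi_d)$ along all maneuvers. A smooth reference is \emph{admissible} if this triple stays in $\mathcal R$. Every concatenation of maneuvers is admissible.

\subsection{Symmetric Border Rank}
\begin{definition}\label{def:rank}
Let $\cQ$ be a linear space of real quadratic forms on $\R^n$, with a fixed basis. Its \emph{symmetric border rank} $r(\cQ)$ is the least $m$ with the following property. For every $\delta>0$ there are $V_1,\dots,V_m\in\R^n$ such that each basis form is, coefficientwise, within $\delta$ of the span of the squares $(V_j^T\xi)^2$. We write $\cQ_\I$ for the span of the components of $Q$, and $r(\I)=r(\cQ_\I)$.
\end{definition}

This number does not depend on the basis or on the linear coordinates. It cannot increase when $\cQ$ is replaced by a subspace, or when the forms are restricted to a subspace of $\R^n$.

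\begin{problem}[Critical Width]\label{prob}
Let the plant and the reference start at rest at $\1$. Find the dependence on $m$ and $L$ of
\[
\mathcal E(m,L)=\inf\ \sup_{g_d}\ \limsup_{T\to\infty}\Big(\frac1T\int_0^Te^2\,dt\Big)^{1/2}.
\]
The supremum is over admissible references. The infimum is over controllers of width $m$ whose solutions for these references exist for all time, with gain $L$ and zero drift.
\end{problem}

\section{Critical Width of the Controller}\label{sec:main}
We first relate $r$ to approximation. Uniform convergence gives no control of pointwise derivatives, so we differentiate against test functions.

\begin{lemma}\label{lem:ridge}
Let $\sigma$ be continuous, $V\in\R^p$, and $k\ge1$, and let $\kappa$ be smooth with compact support in $\R^p$. There is a number $\lambda$ such that
$\int\sigma(V^Ty)\,\partial^\alpha\kappa(y)\,dy=\lambda V^\alpha$
for all multi-indices $\alpha$ with $|\alpha|=k$.
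\end{lemma}
\begin{proof}
See Appendix \ref{app:12}.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $q$ be a vector of quadratic forms whose components span $\cQ$, and let $\rho>0$.
\begin{enumerate}
\item If $m<r(\cQ)$, then $\inf_{f\in\cN_m}\max_{B_\rho}\|f-q\|>0$.
\item If $m=r(\cQ)$, then $q$ is a uniform limit on $B_\rho$ of networks in $\cN_m$ with activations $\tanh(1+\cdot)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:12}.
\end{proof}

Two difficulties separate this lemma from a closed-loop bound. The network depends on $g_d$, which moves whenever $\xi_d\neq0$. Also, a small tracking error constrains $u$ only on average. The next proof handles both by averaging over the group.

\begin{thm}\label{thm:lower}
For every plant \eqref{eq:plant} satisfying Assumption \ref{as:plant}, there is a constant $c>0$ with the following property. For every controller of width $m<r(\I)$ and every initial state, there is a concatenation of maneuvers along which
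\begin{equation}\label{eq:lower}
\|e\|_l+\|u-f_{3l}(x^\circ)\|_l\ge c
\end{equation}
in every window on which the solution exists. In particular, if the controller has gain $L$ and drift $\nu$ along this solution, then in every such window
\[
\|e\|_l\ge\frac{c-\nu}{1+L}.
\]
\end{thm}
\begin{proof}
We choose the maneuvers one window at a time. By causality, $f=f_{3l}$ is determined before the $l$th maneuver is chosen. We shift time so that the window is $[0,3]$. The three steps select (i) the velocity $\eta$ and (ii) the position $\vartheta$, and then (iii) bound the error.

\textbf{Step (i)} Let $dg$ be a right-invariant Haar measure on $G$. The set $\exp(B_1^\wedge)$ is a neighborhood of $\1$. We can therefore fix $\rho\in(0,1]$ and a smooth compactly supported $\kappa\colon G\to\R_{\ge0}$ with $\int\kappa\,dg=1$, such that the compact set
\[
K=\{g\exp(-\eta^\wedge)\mid g\in\operatorname{supp}\kappa,\ \eta\in B_\rho\}
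\]
lies in $\exp(B_1^\wedge)$. Define the residual and its average by
\begin{align*}
F(g,\eta)&=f(\1,0,g,\eta,0)-u^\circ(g,\eta,0),\\
\bar F(\eta)&=\int_G\kappa(g)F(g,\eta)\,dg .
\end{align*}
Each neuron in $F$ has the form $\sigma_j(a_j(g)+b_j^T\eta)$. Its average over $g$ is a continuous function of $b_j^T\eta$. The affine terms average to an affine function of $\eta$. By \eqref{eq:ff}, it follows that $\bar F=\bar f+\E^{-1}Q$ with $\bar f\in\cN_{r(\I)-1}$.

The components of $-\E^{-1}Q$ span $\cQ_\I$. Lemma \ref{lem:approx} thus gives an $\eta\in B_\rho$ with $\|\bar F(\eta)\|\ge c_1$, where $c_1>0$ does not depend on $f$.

\textbf{Step (ii)} Fix a smooth $\chi\ge0$ with support in $(1,2)$ and integral $1$. For $h\in G$, put
\[
g_h(t)=h\exp\big((t-1)\eta^\wedge\big),\qquad w_h(t)=\chi(t)\kappa(g_h(t)).
\]
Then $w_h=0$ for $h\notin K$, and $|w_h|+|\dot w_h|\le C$ uniformly in $h$ and $\eta$. Fubini's theorem and right invariance give
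\[
\int_K\int_1^2w_h(t)F(g_h(t),\eta)\,dt\,dh=\bar F(\eta).
\]
Hence some $h\in K$ satisfies
\begin{equation}\label{eq:c2}
\Big\|\int_1^2w_h(t)F(g_h(t),\eta)\,dt\Big\|\ge c_2:=\frac{c_1}{\operatorname{vol}K}.
\end{equation}
Write $h=\exp(\vartheta^\wedge)$ with $\vartheta\in B_1$, and use the maneuver $(\vartheta,\eta)$. On $[1,2]$ it has $g_d=g_h$, $\xi_d=\eta$, and $\dot\xi_d=0$.

\textbf{Step (iii)} On $[1,2]$, equations \eqref{eq:plant} and \eqref{eq:ff} yield
\begin{align*}
\E(u-u^\circ)={}&\I\tfrac{d}{dt}(\xi-\eta)-\big(Q(\xi)-Q(\eta)\big)\\
&-\I\big(\mu(g,\xi)-\mu(g_d,\eta)\big).
\end{align*}
The last two terms are bounded by $C(e+e^2)$. We multiply by $w_h$, integrate the first term by parts, and apply the Cauchy--Schwarz inequality to obtain
\[
\Big\|\int_1^2w_h(u-u^\circ)\,dt\Big\|\le C\big(\|e\|_l+\|e\|_l^2\big).
\]
Since $F(g_h,\eta)=(f(x^\circ)-u)+(u-u^\circ)$, inequality \eqref{eq:c2} gives
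\[
c_2\le C_0\big(\|u-f(x^\circ)\|_l+\|e\|_l+\|e\|_l^2\big),
\]
with $C_0$ independent of the controller, the state, and $l$. Either $\|e\|_l\ge1$, or $\|e\|_l^2\le\|e\|_l$. In both cases, \eqref{eq:lower} holds with $c=\min\{1,c_2/(2C_0)\}$. The final claim follows from \eqref{eq:gain}.
\end{proof}

\begin{remark}
The controller in Theorem \ref{thm:lower} may know the plant exactly, use weights of any size, and train its activation functions as well as its weights. The bound holds in every window, so a longer learning period does not weaken it.
\end{remark}

We now show that the width in Theorem \ref{thm:lower} is sharp. To keep the feedback inside the bypass $\ell$, we use a position feedback that is affine in the matrix entries.

\begin{definition}\label{def:pair}
A \emph{kinematic pair} of level $\theta_1>0$ consists of an affine map $a\colon\R^{N\times N}\to\R^n$ with $a(\1)=0$ and a smooth function $\varphi\colon G\to\R_{\ge0}$, such that $\Omega=\{\varphi\le\theta_1\}$ is compact and, for some $b_1,b_2>0$,
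\[
b_1y^2\le\varphi\le b_2y^2,\quad \|\der^L_g\varphi\|\le b_2y,\quad (\der^L_g\varphi)a(g)\ge b_1y^2
\]
on $\Omega$, where $y=\|g-\1\|$.
\end{definition}

\begin{lemma}\label{lem:pair}
Every $G$ has a kinematic pair. On $\SE$, given any compact set of poses with rotation angles less than $\pi$, there is a kinematic pair with $\varphi<\theta_1$ on that set.
\end{lemma}
\begin{proof}
See Appendix \ref{app:pair}.
\end{proof}

Let $\cQ$ be a known space of quadratic forms, and let $q$ list a basis of it. Put $z_0=(q(\xi_d),g_d,\xi_d,\dot\xi_d,1)$. By Lemma \ref{lem:approx}, replacing $q$ with a network of $r(\cQ)$ hyperbolic tangent neurons gives a vector $z_\delta$ such that $\|z_\delta-z_0\|\le\delta$ on $\mathcal R$. With $s=\tilde\xi+a(\tilde g)$, the controller and its learning rule are
\begin{align}
u&=\hat\Phi z_\delta-k_ss,\label{eq:ctrl}\\
\dot{\hat\Phi}&=-\gamma s z_\delta^T-\gamma\delta\|s\|\hat\Phi,\qquad\hat\Phi(0)=0.\label{eq:learn}
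\end{align}
Since $s$ is affine in $x$, this controller has width $r(\cQ)$.

\begin{thm}\label{thm:upper}
Let $\mathcal P$ be a compact set of parameters $(\I,\E,\mu)$ satisfying Assumption \ref{as:plant} and $\cQ_\I\subset\cQ$. Fix a kinematic pair, a number $\theta_0\in[0,\theta_1)$, and $\rho_0\ge0$. There are constants $k_s,\gamma,\delta_0,L,C>0$ such that the following holds for every $\delta\in(0,\delta_0]$.

Take any plant in $\mathcal P$, any admissible reference, any continuous disturbance with $\|d\|\le\delta$, and any initial state with $\varphi(\tilde g(0))\le\theta_0$ and $\|\tilde\xi(0)\|\le\rho_0$. Then the solution under \eqref{eq:ctrl}--\eqref{eq:learn} is global and bounded, the controller has gain $L$ and zero drift, and
\begin{equation}\label{eq:upper}
\int_0^Te^2\,dt\le C(1+\delta^2T)\qquad\text{for all }T\ge0.
\end{equation}
\end{thm}
\begin{proof}
We establish (i) a Lyapunov inequality, (ii) boundedness and \eqref{eq:upper}, and (iii) the gain bound. All constants below are uniform over $\mathcal P$ and independent of $\delta\le1$.

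\textbf{Step (i)} Since $\cQ_\I\subset\cQ$, equation \eqref{eq:ff} reads $u^\circ=\Phi z_0$ for a constant matrix $\Phi$, which is bounded over $\mathcal P$. Let $\tilde\Phi=\hat\Phi-\Phi$, $y=\|\tilde g-\1\|$, and $\|X\|_\E^2=\tr(X^T\E X)$. Let $\varepsilon_0>0$ be a lower bound for the efficiencies, and put $\theta_2=(\theta_0+\theta_1)/2$. Consider
\[
\cV=\varphi(\tilde g)+\frac\alpha2s^T\I s,\qquad
\cU=\cV+\frac{\alpha}{2\gamma}\|\tilde\Phi\|_\E^2 .
\]
We fix $\alpha>0$ so small that $\cV(0)\le(\theta_0+\theta_2)/2$ for all allowed data.

While $\cV\le\theta_1$, the input $x$ stays in a fixed compact set, on which $e$ and $y+\|s\|$ bound each other up to constants. The error dynamics give
\begin{equation}\label{eq:sdot}
\I\dot s=\E(u-u^\circ)+\I d+D,
\end{equation}
where $D=\I\big(\tau(x)-\tau(x^\circ)+\frac{d}{dt}a(\tilde g)\big)$. This is a smooth function of $x$ that vanishes at zero error, so $\|D\|\le C_1(y+\|s\|)$. Moreover,
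\[
u-u^\circ=\tilde\Phi z_\delta+\Phi(z_\delta-z_0)-k_ss,
\]
and Definition \ref{def:pair} gives
\begin{equation}\label{eq:phidot}
\dot\varphi=(\der^L_{\tilde g}\varphi)(s-a)\le-b_1y^2+b_2y\|s\|.
\end{equation}
In $\dot\cU$, the term $\alpha s^T\E\tilde\Phi z_\delta$ cancels against the first term of \eqref{eq:learn}. Using $-2\,\tr(\tilde\Phi^T\E\hat\Phi)\le\|\Phi\|_\E^2-\|\tilde\Phi\|_\E^2$, we obtain
\begin{align*}
\dot\cU\le{}&-b_1y^2+(b_2+\alpha C_1)y\|s\|-\alpha(k_s\varepsilon_0-C_1)\|s\|^2\\
&+\alpha\delta\|s\|\big(C_2-\tfrac12\|\tilde\Phi\|_\E^2\big),
\end{align*}
where $C_2=\max_{\mathcal P}(\|\E\Phi\|+\|\I\|+\frac12\|\Phi\|_\E^2)$. We fix $k_s$ so large that
\begin{equation}\label{eq:Udot}
\dot\cU\le-\tfrac{b_1}{2}(y^2+\|s\|^2)+\alpha\delta\|s\|\big(C_2-\tfrac12\|\tilde\Phi\|_\E^2\big).
\end{equation}

\textbf{Step (ii)} Suppose that $\cV\le\theta_1$ and $\dot\cU>0$. Then \eqref{eq:Udot} forces $\frac12\|\tilde\Phi\|_\E^2<C_2$ and $(y^2+\|s\|^2)^{1/2}<2\alpha C_2\delta/b_1$. Therefore
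\[
\cU<C_3\delta^2+\alpha C_2/\gamma,
\]
with $C_3$ independent of $\gamma$. Also, $\cU(0)\le\cV(0)+\alpha C_2/\gamma$. We choose $\gamma$ large and $\delta_0$ small so that both right-hand sides are below $\theta_2$.

Then $\cU$ cannot increase while it lies in $[\theta_2,\theta_1]$, and so $\cU\le\theta_2$ for all time. The solution is thus bounded and global. By \eqref{eq:Udot} and Young's inequality,
\[
\dot\cU\le-\tfrac{b_1}{4}(y^2+\|s\|^2)+\alpha^2C_2^2\delta^2/b_1,
\]
and integration gives \eqref{eq:upper}.

\textbf{Step (iii)} The vector $z_\delta$ depends only on the reference, and $s$ vanishes at $x^\circ$. Hence
\[
u(t)-f_{3l}(x^\circ(t))=\big(\hat\Phi(t)-\hat\Phi(3l)\big)z_\delta-k_ss .
\]
Step (ii) gives $\|\dot{\hat\Phi}\|\le C\|s\|$ and $\|s\|\le Ce$. Inequality \eqref{eq:gain} follows with $\nu=0$ and with $L$ independent of $\delta$.
\end{proof}

\begin{corollary}\label{cor:main}
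For every plant satisfying Assumption \ref{as:plant}, there are $L_0,c_-,c_+>0$ such that, for all $L\ge L_0$,
\begin{align*}
c_-/L\le\mathcal E(m,L)&\le c_+/L &&\text{if } m<r(\I),\\
\mathcal E(m,L)&=0 &&\text{if } m\ge r(\I).
\end{align*}
\end{corollary}
\begin{proof}
Theorem \ref{thm:lower} gives the lower bound. Theorem \ref{thm:upper}, with $\cQ=\cQ_\I$ and $\delta\to0$, gives the second line.

For the remaining bound, use the controller $u=-k_ss$ of width zero. For large $k_s$, equations \eqref{eq:sdot}--\eqref{eq:phidot} and Young's inequality give $\dot\cV\le-\frac{b_1}{2}(y^2+\|s\|^2)+C/k_s$ while $\cV\le\theta_1$. Hence $\cV\le\theta_2$ for all time. Then \eqref{eq:sdot} gives $\frac{d}{dt}(\frac12s^T\I s)\le-k_s\varepsilon_0\|s\|^2+C\|s\|$, so $\limsup\|s\|\le C/k_s$. By \eqref{eq:phidot}, also $\limsup y\le C/k_s$. The gain is at most $Ck_s$, so we may take $k_s$ proportional to $L$.
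\end{proof}

\begin{remark}\label{rem:bypass}
The network of \cite{CA} has no bypass, so Theorem \ref{thm:lower} applies to it directly. Conversely, if a constant input is available, as in the last entry of a matrix in $\SE$, each component $\ell_i$ of the bypass can be replaced by one neuron $\epsilon^{-1}\tanh(\epsilon\ell_i)$. This converges to $\ell_i$ in $C^1$ on bounded sets. For $d=0$ and small $\epsilon$, the replacement enters the proof of Theorem \ref{thm:upper} as a disturbance of size at most $\delta$, and it adds at most $1$ to the gain. The critical width without a bypass therefore lies between $r(\I)$ and $r(\I)+n$.
\end{remark}

\begin{remark}
In Theorem \ref{thm:upper}, the control input and the gain stay bounded as $\delta\to0$, but the fixed coefficients that form $z_\delta$ from the neurons grow. The theorem bounds the long-run error. It does not reproduce the nominal transient prescribed in \cite{CA}.
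\end{remark}

It remains to evaluate $r(\I)$. Let $\mathsf R(N)$ be the least number of products of a linear form in $X$ and a linear form in $Y$ whose span contains all entries of the product $XY$ of real $N\times N$ matrices. Let $\underline{\mathsf R}(N)$ be the same number when the entries need only be approximated arbitrarily well. We use the classical facts that $\mathsf R(N)=N^{\omm+o(1)}$ and $\underline{\mathsf R}(N)\ge N^{\omm}$ \cite[Chs.~15 and 20]{BCS}. Here $\omm\ge2$, and a recent preprint \cite{OAI} gives $\omm\le9/4$.

An \emph{asymmetric rigid body} on $\SO(N)$, $N\ge3$, has $(\I\xi)^\wedge=J\xi^\wedge+\xi^\wedge J$ in the standard coordinates, where $J$ is diagonal with distinct positive entries $J_i$. Its gyroscopic term is $Q(\xi)^\wedge=[(\I\xi)^\wedge,\xi^\wedge]$, that is,
\begin{equation}\label{eq:son}
(Q(\xi)^\wedge)_{ij}=(J_i-J_j)\big((\xi^\wedge)^2\big)_{ij}.
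\end{equation}

\begin{proposition}\label{prop:values}
For every $G\subset\R^{N\times N}$ and every inertia, $r(\I)\le4\mathsf R(N)$. For an asymmetric rigid body on $\SO(N)$, $r(\I)\ge\underline{\mathsf R}(\lfloor N/3\rfloor)$, and hence $r(\I)=N^{\omm+o(1)}$. For an asymmetric rigid body on $\SO(3)$, $r(\I)=4$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:values}.
\end{proof}

By \eqref{eq:son}, the space $\cQ_\I$ is the same for all these bodies. Theorem \ref{thm:upper} therefore attains the critical width without knowledge of the $J_i$.

We next consider the ideal law \eqref{eq:ideal}. It must cancel $\tau$ at nonzero errors as well, where $\Ad_{\tilde g^{-1}}$ couples the configuration to the velocities. Let $m_{\rm id}$ be the least $m$, possibly infinite, for which $u_{\rm id}$ is a uniform limit of networks in $\cN_m$ on some neighborhood of $(\1,0,\1,0,0)$ in $G\times\R^n\times G\times\R^{2n}$.

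\begin{lemma}\label{lem:deriv}
Let $S$ be a set, $B\subset\R^p$ an open ball, and $X(R,y)=X_0(R)+\Lambda y$ a map on $S\times B$ with a constant matrix $\Lambda$. Suppose that $F(R,y)$ is smooth in $y$ and is a uniform limit of maps $f\circ X$ with $f\in\cN_m$. Then, for each $k\ge2$, the derivatives of order $k$ in $y$ of the components of $F$ span a space of dimension at most $m$, as functions on $S\times B$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:deriv}.
\end{proof}

\begin{proposition}\label{prop:ideal}
Let $A$, $k_p$, and $\psi$ be arbitrary.
\begin{enumerate}
\item For an asymmetric rigid body on $\SO(N)$,
\[
m_{\rm id}\ge\tfrac14N(N-1)^2(N+2).
\]
\item Suppose that $N\ge4$ and that $G$ contains all upper triangular matrices with unit diagonal, as $\SL(N)$ does. Then, for every inertia,
\[
m_{\rm id}\ge\binom{N-2}{\lfloor (N-2)/2\rfloor}\ge\frac{2^{N-2}}{N-1}.
\]
\end{enumerate}
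\end{proposition}
\begin{proof}
See Appendix \ref{app:deriv}.
\end{proof}

On $\SL(N)$, accurate tracking thus needs polynomially many neurons, while the ideal law needs exponentially many.

\section{Rigid Vehicles and Formations on $\SE$:\\ A Case Study}\label{sec:se3}
\subsection{Nine Neurons Are Necessary and Sufficient}
Write a pose as $g=(R,p)$, a body velocity as $\xi=(\omega,v)$, and the momentum as $\I\xi=(\Pi,P)$. Then
\begin{equation}\label{eq:kirch}
Q(\xi)=(\Pi\times\omega+P\times v,\ P\times\omega).
\end{equation}
Consider a rigid body with mass $\mathfrak m$, center of mass $p_c$, and inertia tensor $J_b$ about the origin of the body frame. It has $\Pi=J_b\omega+\mathfrak m\,p_c\times v$ and $P=\mathfrak m(v+\omega\times p_c)$. By the Jacobi identity, the two parts of \eqref{eq:kirch} are
\begin{gather*}
J_b\omega\times\omega+\mathfrak m\,p_c\times(v\times\omega),\\
\mathfrak m\,v\times\omega+\mathfrak m(\omega\times p_c)\times\omega .
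\end{gather*}
For every rigid body, $\cQ_\I$ is therefore contained in
\[
\cQ_{\rm rb}=\operatorname{span}\{\omega_i\omega_j,\ \omega_iv_j-\omega_jv_i\mid 1\le i,j\le3\}.
\]

\begin{thm}\label{thm:nine}
On $\SE^{N_v}$, every symmetric positive-definite inertia has $r(\I)\ge9N_v$. On $\SE$, $r(\cQ_{\rm rb})=9$, and $r(\I)=9$ for every rigid body.
\end{thm}
\begin{proof}
\textbf{Step (i)} We prove the lower bound with the rank test of \cite{Strassen,CEO}. To a triple of quadratic forms with Hessians $M_1,M_2,M_3$, assign the matrix
\[
\mathcal K=\sum_{k=1}^3\be_k^\wedge\otimes M_k,
\]
where $w^\wedge$ denotes the cross-product matrix of $w\in\R^3$. This assignment is linear. It maps the triple $w(V^T\xi)^2$ to $2w^\wedge\otimes VV^T$, which has rank at most $2$. A bound on matrix rank is preserved under limits. Hence $\operatorname{rank}\mathcal K\le2r(\I)$ for every triple in $\cQ_\I$.

Let $N_v=1$. The translational block of $\I$ is positive-definite, so $(P,\omega)$ are linear coordinates on $\R^6$. By \eqref{eq:kirch}, the forms $(P\times\omega)_k=-P^T\be_k^\wedge\omega$ belong to $\cQ_\I$. Their Hessians in these coordinates are $M_k=Z\otimes\be_k^\wedge$, with $Z=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. After a permutation of rows and columns, $\mathcal K=Z\otimes\mathcal T$, where $\mathcal T=\sum_k\be_k^\wedge\otimes\be_k^\wedge$. On $3\times3$ matrices, $\mathcal T$ acts by
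\[
Y\mapsto\sum_k\be_k^\wedge Y(\be_k^\wedge)^T=\tr(Y)\1-Y^T .
\]
If the right-hand side vanishes, its trace gives $\tr(Y)=0$, and then $Y=0$. Thus $\operatorname{rank}\mathcal K=18$ and $r(\I)\ge9$.

For general $N_v$, the pairs $(P^{(i)},\omega^{(i)})$ of all vehicles are coordinates, for the same reason. The triple $\sum_iP^{(i)}\times\omega^{(i)}$ gives a direct sum of $N_v$ copies of the matrix above, which has rank $18N_v$.

\textbf{Step (ii)} For $\epsilon>0$, take the three forms $\omega_1,\omega_2,\omega_3$ and the six forms
\begin{equation}\label{eq:nine}
h_{ij}^\pm=(\omega_i+\epsilon v_j)\pm(\omega_j-\epsilon v_i),\qquad i<j.
\end{equation}
Expanding the squares gives
\begin{gather*}
\tfrac14\big[(h_{ij}^+)^2-(h_{ij}^-)^2\big]=\omega_i\omega_j+O(\epsilon),\\
\frac{(h_{ij}^+)^2+(h_{ij}^-)^2-2\omega_i^2-2\omega_j^2}{4\epsilon}
=\omega_iv_j-\omega_jv_i+O(\epsilon).
\end{gather*}
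Together with the $\omega_i^2$, these limits form a basis of $\cQ_{\rm rb}$. For a rigid body, we conclude that $9\le r(\I)\le r(\cQ_{\rm rb})\le9$.
\end{proof}

The nine forms contain no physical parameter. By Theorem \ref{thm:upper} and Lemma \ref{lem:pair}, they give a learning controller for a rigid vehicle whose mass, center of mass, inertia tensor, affine forces, and constant faults are unknown within any prescribed compact set. The initial error may range over any prescribed compact set with rotation angles less than $\pi$. By Theorem \ref{thm:lower}, eight neurons do not suffice even for one perfectly known vehicle.

\subsection{Decentralized Formation Control}
Consider $N_v$ uncoupled rigid vehicles. In the formation problem of \cite{CA}, vehicle $i$ follows $g_0(t)\bar g_i$, where $g_0$ is the pose of a virtual leader and $\bar g_i$ is a known constant offset.

\begin{corollary}
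For arbitrarily small root-mean-square error at fixed gain and zero drift, the following holds.
\begin{enumerate}
\item If the vehicles follow independent admissible references, $9N_v$ neurons are necessary even for a centralized controller, and a decentralized controller attains this number.
\item If they follow an admissible virtual leader with constant offsets, nine neurons shared by the whole team suffice.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, apply Theorems \ref{thm:lower} and \ref{thm:nine} on the block-diagonal group $\SE^{N_v}$, and apply Theorem \ref{thm:upper} to each vehicle.

For the second, let $(\omega,v)$ be the leader's velocity and $\bar g_i=(\bar R,\bar p)$. The reference velocity of vehicle $i$ is $(\bar R^T\omega,\bar R^T(v+\omega\times\bar p))$. This substitution maps $\cQ_{\rm rb}$ into itself. Each vehicle can therefore form its $z_\delta$ from the same nine neurons, evaluated at $(\omega,v)$.
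\end{proof}

\subsection{Width Required by the Ideal Law}
The vehicles simulated in \cite{CA} have, at each instant, an inertia of the form $\I=\operatorname{diag}(J_b,\mathfrak m\1)$ with $J_b$ diagonal.

\begin{proposition}\label{prop:70}
For such an inertia and arbitrary $A$, $k_p$, and $\psi$, we have $m_{\rm id}\ge55$. If the diagonal entries of $J_b$ are distinct, then $m_{\rm id}\ge70$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:70}.
\end{proof}

For $50$ neurons, the approximation error on any fixed neighborhood of the rest state is therefore bounded away from zero, whatever the weights and activations. This does not contradict an ultimate bound, which needs only a bounded approximation error. It shows that the error term in that bound cannot be removed by better training. By Remark \ref{rem:bypass}, $15$ neurons of the same type suffice for arbitrarily accurate tracking once the target is changed from \eqref{eq:ideal} to \eqref{eq:ctrl}. Table \ref{tab} collects the comparisons.

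\begin{table}[t]
\centering
\caption{Neuron counts with an affine bypass. The first three rows refer to asymmetric rigid bodies in their principal frames.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Group & Critical width $r(\I)$ & Lower bound on $m_{\rm id}$\\
\midrule
$\SO(3)$ & $4$ & $15$\\
$\SE$ & $9$ & $70$\\
$\SO(N)$ & $N^{\omm+o(1)}$ & $N(N-1)^2(N+2)/4$\\
$\SL(N)$, $N\ge4$ & at most $N^{\omm+o(1)}$ & $2^{N-2}/(N-1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}
For Euler--Poincar\'e systems with constant parameters and affine forces, an error-driven controller with one hidden layer and an affine bypass improves on the $1/L$ accuracy of high-gain feedback exactly when its width reaches the symmetric border rank of the gyroscopic term. For rigid vehicles on $\SE$, that width is nine. Approximating a feedback-linearizing law can require many more neurons.

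Several questions remain open. We have only bracketed the critical width without a bypass, and we have only bounded $m_{\rm id}$ from below. Our matching controller does not cover time-varying inertia or faults. It would also be useful to know how the required width grows when the weights are bounded.

\appendices
\section{Proof of Lemmas \ref{lem:ridge} \& \ref{lem:approx}}\label{app:12}
For smooth $\sigma$, integration by parts proves Lemma \ref{lem:ridge} with $\lambda=(-1)^k\int\sigma^{(k)}(V^Ty)\kappa(y)\,dy$. A continuous $\sigma$ is a locally uniform limit of smooth functions. The claim passes to the limit because the multiples of the vector $(V^\alpha)_{|\alpha|=k}$ form a closed set.

For part 1 of Lemma \ref{lem:approx}, take a smooth $\kappa$ with support in $B_\rho$ and integral $1$. Map a continuous function $F$ on $B_\rho$ to the symmetric matrices $\int F_i\nabla^2\kappa\,d\xi$, one for each component. This linear map is continuous in the uniform norm. It sends affine functions to zero and sends $q$ to its Hessians. By Lemma \ref{lem:ridge}, it sends a network \eqref{eq:net} to matrices in $\operatorname{span}\{V_jV_j^T\}$. If $q$ were a uniform limit of networks in $\cN_m$, Definition \ref{def:rank} would give $r(\cQ)\le m$.

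For part 2, first approximate $q$ by combinations of $m$ squares $y_j^2$, where $y_j=V_j^T\xi$. Since $\tanh''(1)\neq0$,
\[
y^2=\lim_{\epsilon\to0}\frac{2\,[\tanh(1+\epsilon y)-\tanh(1)-\epsilon y\tanh'(1)]}{\epsilon^2\tanh''(1)}
\]
uniformly on bounded sets. Each square thus costs one neuron and an affine term.

\section{Proof of Lemma \ref{lem:pair}}\label{app:pair}
For general $G$, let $a(g)^\wedge$ be the orthogonal projection of $g-\1$ onto $\mathfrak g$, and let $\varphi=\frac12y^2$. Since $G$ is embedded, $a(g)^\wedge=g-\1+O(y^2)$. Hence
\[
(\der^L_g\varphi)a(g)=\tr\big((g-\1)^Tg\,a(g)^\wedge\big)=y^2+O(y^3).
\]
All requirements hold for small $\theta_1$, and $\Omega$ is compact because $G$ is closed.

On $\SE$, let $\phi\in[0,\pi]$ be the rotation angle of $R$, and take
\begin{align*}
a(g)&=\big(\tfrac12(R-R^T)^\vee,\ p\big),\\
\varphi(g)&=\tr(\1-R)+\lambda\log(1+\|p\|^2).
\end{align*}
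We have $\tr(\1-R)=2-2\cos\phi$ and $p^TRp\ge\|p\|^2\cos\phi$, so
\[
(\der^L_g\varphi)a(g)\ge2\sin^2\phi+2\lambda\cos\phi\,\frac{\|p\|^2}{1+\|p\|^2}.
\]
Choose $\bar\phi\in(\pi/2,\pi)$ larger than every angle in the given compact set, and put $\theta_1=2-2\cos\bar\phi$. Choose $0<\lambda<\sin^2\bar\phi$ so small that $\varphi<\theta_1$ on that set.

The set $\Omega$ is compact, and $\phi\le\bar\phi$ on it. For $\phi<\pi/2$, the right-hand side above is positive except at $\1$. For $\pi/2\le\phi\le\bar\phi$, it is at least $2\sin^2\bar\phi-2\lambda>0$. Near $\1$, both it and $\varphi$ are comparable to $y^2$, and $\der^L_g\varphi=O(y)$. Compactness gives $b_1$ and $b_2$.

\section{Proof of Proposition \ref{prop:values}}\label{app:values}
Define $M\in\mathfrak g$, linearly in $\xi$, by $\tr(M^T\eta^\wedge)=\eta^T\I\xi$ for all $\eta$. Then
\[
\eta^TQ(\xi)=\tr\big(M^T[\xi^\wedge,\eta^\wedge]\big)=\tr\big((M^T\xi^\wedge-\xi^\wedge M^T)\eta^\wedge\big).
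\]
The entries of the two matrix products lie in the span of $2\mathsf R(N)$ products of linear forms in $\xi$. Each product is a difference of two squares, so $r(\I)\le4\mathsf R(N)$.

For an asymmetric body, \eqref{eq:son} shows that $\cQ_\I$ is spanned by the off-diagonal entries of $(\xi^\wedge)^2$. Restrict to
\[
\xi^\wedge=\begin{bmatrix}0&X&0\\-X^T&0&Y\\0&-Y^T&0\end{bmatrix},
\]
with blocks of size $\lfloor N/3\rfloor$ and zero padding. The $(1,3)$ block of the square is $XY$. Its entries are therefore approximated by combinations of $r(\I)$ squares $(\lambda_j(X)+\lambda_j'(Y))^2$ of linear forms. Keeping only the bilinear parts $2\lambda_j(X)\lambda_j'(Y)$ shows that $\underline{\mathsf R}(\lfloor N/3\rfloor)\le r(\I)$.

For $N=3$, we have $\cQ_\I=\operatorname{span}\{\xi_1\xi_2,\xi_2\xi_3,\xi_3\xi_1\}$. This space lies in the span of the four squares $(\xi_1\pm\xi_2\pm\xi_3)^2$. Suppose that three squares sufficed. For small $\delta$, the three approximating forms are independent, so their span equals that of the squares. It therefore contains a form $(V^T\xi)^2$ with $\|V\|=1$. The coefficients of this form in the approximating basis stay bounded as $\delta\to0$. A subsequence then converges to an element of $\cQ_\I$ whose matrix has trace $1$. This is impossible, since every element of $\cQ_\I$ has trace zero.

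\section{Proof of Lemma \ref{lem:deriv} \& Proposition \ref{prop:ideal}}\label{app:deriv}
Suppose that $m+1$ functions $\partial_y^{\alpha_j}F_{i_j}$, with $|\alpha_j|=k$, are independent. Then there are $m+1$ points $(R_h,y_h)$ at which their matrix of values is invertible. It stays invertible if evaluation at $y_h$ is replaced by integration against a sufficiently concentrated test function $\kappa_h$ on $B$. Its entries are then
\[
(-1)^k\int F_{i_j}(R_h,y)\,\partial^{\alpha_j}\kappa_h(y)\,dy .
\]
This matrix depends linearly and continuously on $F$ in the uniform norm. It vanishes for the bypass, since $k\ge2$. For one neuron with weights $W$ and $V$, Lemma \ref{lem:ridge} shows that its entries have the form $\lambda_h\,W_{i_j}(\Lambda^TV)^{\alpha_j}$, so its rank is at most one. Its rank is thus at most $m$ for every network in $\cN_m$, and also for $F$. This contradiction proves Lemma \ref{lem:deriv}.

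In all applications we set $g_d=\1$ and take $F=-\I^{-1}\E u_{\rm id}$. Each derivative that we use has order at least two and involves a velocity or an acceleration. Such derivatives annihilate $A\tilde\xi+k_p(\der^L_{\tilde g}\psi)^T$, so it suffices to differentiate $\tau$.

We also use a standard fact. The matrix coefficients of inequivalent irreducible complex representations of a compact group are linearly independent. On $\SO(N)$ they are analytic, so they remain independent on every nonempty open set. For $N\ge3$, conjugation on traceless symmetric matrices is irreducible over $\mathbb C$.

For part 1 of Proposition \ref{prop:ideal}, take $\tilde g=R$, $\tilde\xi=\dot\xi_d=0$, and $y=\xi_d$. By \eqref{eq:tau} and \eqref{eq:son}, the quadratic parts in $y$ of the components of $\tau$ are nonzero multiples of $(R^T(y^\wedge)^2R)_{ij}$, $i<j$. The matrices $-(y^\wedge)^2$ include all orthogonal projections of rank two, and for $N\ge3$ these span the symmetric matrices. The second derivatives therefore span all functions $\tr(Y_1RY_2R^T)$, where $Y_1$ is traceless symmetric and $Y_2$ is symmetric with zero diagonal. By the fact above, this space has dimension
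\[
\Big(\frac{N(N+1)}2-1\Big)\frac{N(N-1)}2=\frac{N(N-1)^2(N+2)}4 .
\]

For part 2, take $\tilde\xi=\xi_d=0$, $y=(y_0,\dots,y_{N-2})$, and
\[
\tilde g=\1+\sum_{i=1}^{N-2}y_i\be_i\be_{i+1}^T,\qquad \dot\xi_d^\wedge=y_0\,\be_{N-1}\be_N^T .
\]
The $(1,N)$ entry of $\tilde g^{-1}\dot\xi_d^\wedge\tilde g$ is $(-1)^Ny_0y_1\cdots y_{N-2}$. The other terms of $\tau$ do not depend on $y_0$. Differentiate with respect to $y_0$ and any $\lfloor(N-2)/2\rfloor$ distinct other variables. This produces the stated number of distinct monomials, and Lemma \ref{lem:deriv} applies.

\section{Proof of Proposition \ref{prop:70}}\label{app:70}
We use the conventions of Appendix \ref{app:deriv}. Take $\tilde g=(R,p)$, $\tilde\xi=(\tilde\omega,\tilde v)$, $\xi_d=(\omega_d,0)$, $\dot\xi_d=0$, and $y=(p,\tilde\omega,\tilde v,\omega_d)$. Then $\zeta=(R^T\omega_d,R^T(\omega_d\times p))$. Apart from $\mu$, the translational part of \eqref{eq:tau} is
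\[
\tilde v\times\tilde\omega+2\,\tilde v\times R^T\omega_d+R^T\big(\|\omega_d\|^2p-(\omega_d^Tp)\omega_d\big).
\]
The only nonzero second derivatives of $\mu$ are those in $(\omega_d,p)$, and they are linear in the entries of $R$. Let $R_i$ be the $i$th column of $R$. The span of the second derivatives of $\tau$ contains the following functions.
\begin{enumerate}
\item The derivatives in $(\tilde v,\tilde\omega)$ give the constant function.
\item The derivatives in $(\tilde v,\omega_d)$ give the $9$ entries of $R$.
\item The Hessian in $\omega_d$ of the $i$th translational component is $\tr(Y)\1-Y$, where $Y=R_ip^T+pR_i^T$. This linear map of the symmetric matrix $Y$ is invertible. We obtain the six entries of $Y$ for each $i$, which are $18$ functions.
\item Modulo item 2, the derivatives in $(\omega_d,p)$ of the same component form the matrix $2Y-Y^T-\tr(Y)\1$, where now $Y=\omega_dR_i^T$. This map multiplies traceless symmetric, skew-symmetric, and scalar matrices by $1$, $3$, and $-2$, respectively. It is therefore invertible, and we obtain all $27$ products of an entry of $R$ with an entry of $\omega_d$.
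\item Suppose that the entries of $J_b$ are distinct. The Hessians in $\omega_d$ of the rotational components are then nonzero multiples of $R(\be_i\be_j^T+\be_j\be_i^T)R^T$, $i<j$. Their entries span $15$ independent matrix coefficients of the five-dimensional representation of $\SO(3)$.
\end{enumerate}
The functions in items 1, 2, and 5 belong to inequivalent irreducible representations, so they are independent. Those in item 3 are linear in $p$, and those in item 4 are linear in $\omega_d$. Each of these two families is independent because the entries of $R$ are. The total dimension is at least $1+9+18+27=55$, and at least $70$ with item 5. Lemma \ref{lem:deriv} completes the proof.

\end{document}
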